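# Quadratically Regularized Optimal Transport: Sharp Tube Volumes and Extremality of the Affine Case

Claude

*Autonomous unpublished manuscript*

## Abstract

When the Monge map is affine, quadratically regularized optimal transport (QOT) reduces to self-transport and its local geometry is explicit. We show that this solvable case is also extremal. For marginals $\mu,\nu$ on $\mathbb R^d$ with finite second moments and square-integrable densities, the pairs whose Fenchel–Young slack is at most $t$ have $\mu\otimes\nu$-measure at most $\|\rho_\mu\|_2\|\rho_\nu\|_2\,\omega_d(2t)^{d/2}$. This holds for every $t$ and $d$, needs no regularity of the Monge map, and has the optimal constant. It follows from an extension of Young's convolution inequality in which the squared distance is replaced by the slack of an arbitrary convex function. We deduce a lower bound on the QOT value gap that has the optimal constant and holds at every regularization level $\varepsilon$. For uniform marginals on arbitrary sets, the leading term of the small-$\varepsilon$ formula is therefore a lower bound for all $\varepsilon$. Finally, we prove that in dimensions 6, 7 and 8 the support of the QOT optimizer never has larger product measure than the affine model predicts. In the other dimensions we prove this up to a factor $(d+5)/2$.

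## 1. Introduction

Optimal transport (OT) compares two probability measures through the cheapest way of rearranging one into the other. In machine learning it provides both a loss function and a correspondence between data sets (Peyré & Cuturi, 2019).

Let $\mu,\nu$ be probability measures on $\mathbb R^d$ with finite second moments, and let $\Pi(\mu,\nu)$ be their set of couplings. For $c(x,y)=\frac12\|x-y\|^2$, set
$$
\mathrm{OT}(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma .
$$
If $\mu$ has a density, the optimizer is induced by the Monge map $T=\nabla\varphi$, where $\varphi$ is convex (Brenier, 1991).

**Regularization and sparsity.** An entropic penalty (Cuturi, 2013) gives couplings of full support, whereas a quadratic penalty allows exact zeros (Blondel et al., 2018; Lorenz et al., 2021). With $P:=\mu\otimes\nu$ and $\varepsilon>0$, the quadratic problem is
$$
\mathrm{QOT}_\varepsilon(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu),\ \gamma\ll P}\Big\{\int c\,d\gamma+\frac\varepsilon2\Big\|\frac{d\gamma}{dP}\Big\|_{L^2(P)}^2\Big\}.
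\tag{1.1}
$$
We write $\pi_\varepsilon$ for its optimizer. We measure accuracy by the value gap $\Delta_\varepsilon:=\mathrm{QOT}_\varepsilon-\mathrm{OT}$. We measure sparsity by $P(\operatorname{spt}\pi_\varepsilon)$, the continuous analogue of the fraction of nonzero entries.

**Tubes around the Monge coupling.** The price of sending $x$ to $y$, relative to the optimal plan, is the Fenchel–Young slack
$$
D_\varphi(x,y):=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0 .
$$
The *tube* $\{D_\varphi\le t\}$ is the region over which a regularized plan can spread at price at most $t$.

Nguyen-Chi et al. (2026) use a volume argument to show that $\pi_\varepsilon$ cannot localize faster than $\varepsilon^{1/(d+2)}$. They assume that $T$ is $L$-Lipschitz and that the density of $\nu$ is at most $\overline\lambda_\nu$. The estimates in the proofs of their Lemmas 3.2 and 3.5 together give
$$
P(D_\varphi\le t)\le\overline\lambda_\nu L^{d/2}\,\omega_d(2t)^{d/2},
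\tag{1.2}
$$
where $\omega_d$ is the volume of the unit ball. Separately, they show that when $T$ is affine, a change of variables turns $D_\varphi$ into half a squared distance. Away from the boundary, the fibers of the tube are then balls.

This suggests a question: *can a curved or discontinuous Monge map have a larger tube than an affine one?* Such a map would make regularization cheaper than the affine model predicts. A smooth map looks affine as $t\downarrow0$, so first-order asymptotics do not decide the question at a fixed $t$. We show that the answer is no, at every scale.

**Contributions.** Let $\rho_\mu,\rho_\nu$ be the densities of $\mu,\nu$, and define
$$
\Lambda:=\|\rho_\mu\|_2\|\rho_\nu\|_2,\qquad
\ell_\varepsilon:=\Big(\frac{(d+2)\varepsilon}{\Lambda\omega_d}\Big)^{\frac1{d+2}},\qquad
V_\varepsilon:=\Lambda\omega_d\ell_\varepsilon^d .
\tag{1.3}
$$

1. **A sharp tube inequality.** In every dimension, $P(D_\varphi\le t)\le\Lambda\omega_d(2t)^{d/2}$ for all $t$. More generally, a nonnegative kernel that is a nonincreasing function of $D_\varphi$ has the largest $L^2$ operator norm when $\varphi$ is quadratic (Theorem 3.2).
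2. **A sharp bound on the value gap.** For every $\varepsilon>0$, we have $\Delta_\varepsilon\ge\frac{d+2}{2(d+4)}\ell_\varepsilon^2$. The excess over this bound controls the distance from $\pi_\varepsilon$ to an explicit profile (Theorem 3.4).
3. **A universal sparsity bound.** For compactly supported marginals and every $\varepsilon>0$, we have $P(\operatorname{spt}\pi_\varepsilon)\le\frac{d+5}2V_\varepsilon$. If $d\in\{6,7,8\}$, the factor $\frac{d+5}{2}$ can be replaced by $1$, which is optimal (Theorem 3.6).

**Organization.** Section 2 fixes notation and recalls duality. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 gives two closed-form examples, and Section 6 lists limitations and open questions. Complete proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Notations

We write $|E|$ for Lebesgue measure, $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, $\varphi^*$ for the convex conjugate, and $[s]_+=\max\{s,0\}$. Without a subscript, $\pi$ is the usual constant. Throughout,
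$$
\alpha:=d/2,\qquad\text{so that}\qquad\omega_d=\pi^\alpha/\Gamma(\alpha+1).
$$
The Fourier transform on $\mathbb R$ is $\widehat p(\xi)=\int e^{-i\xi s}p(s)\,ds$. Polar coordinates give
$$
\int_{\mathbb R^d}\Big[\frac{\ell^2-\|z\|^2}2\Big]_+dz=\frac{\omega_d\ell^{d+2}}{d+2},\qquad
\int_{\mathbb R^d}\Big[\frac{\ell^2-\|z\|^2}2\Big]_+^2dz=\frac{2\omega_d\ell^{d+4}}{(d+2)(d+4)}.
\tag{2.1}
$$

### 2.2. Dual formulation

We use two standard facts. First, $\varphi$ can be chosen proper and lower semicontinuous, with $\varphi\in L^1(\mu)$ and $\varphi^*\in L^1(\nu)$ (Villani, 2003, Chapter 2). Then
$$
\int c\,d\gamma-\mathrm{OT}(\mu,\nu)=\int D_\varphi\,d\gamma\qquad\text{for all }\gamma\in\Pi(\mu,\nu).
\tag{2.2}
$$

Second, suppose that the marginals have compact supports. Then (1.1) has a unique optimizer, and there are continuous functions $f_\varepsilon$ on $\operatorname{spt}\mu$ and $g_\varepsilon$ on $\operatorname{spt}\nu$ such that
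$$
h_\varepsilon(x,y):=\frac{d\pi_\varepsilon}{dP}(x,y)=\frac1\varepsilon\big[f_\varepsilon(x)+g_\varepsilon(y)-c(x,y)\big]_+ .
\tag{2.3}
$$
See Nutz (2025) or Yang (2026, Lemma 2.2).

## 3. Results

We first prove the tube inequality, which is a statement about convex functions, and apply it to the value gap. We then adapt its proof to the regularized potentials to bound the support. The last subsection shows that affine maps attain the constants in the limit.

**Assumption 1.** The measures $\mu,\nu$ have finite second moments and densities $\rho_\mu,\rho_\nu\in L^2(\mathbb R^d)$.

**Assumption 2.** The measures $\mu,\nu$ have compact supports.

**Remark on assumptions.** The densities may vanish or be unbounded, the supports may be disconnected, and $T$ may be discontinuous. Assumption 2 serves only to invoke (2.3), and no bound depends on the diameters of the supports. If $\mu,\nu$ are uniform on sets $\Omega_0,\Omega_1$, then $\Lambda=(|\Omega_0||\Omega_1|)^{-1/2}$.

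### 3.1. A sharp bound on the volume of the tube

The starting point is a consequence of Plancherel's theorem.

**Lemma 3.1 (Fourier decay of a slack).** *Let $u,v:\mathbb R^d\to\mathbb R$ be Borel, and let $D(x,y)=u(x)+v(y)-\langle x,y\rangle$. For $\rho_0,\rho_1\in L^1\cap L^2$ and real $\xi\ne0$,*
$$
\Big|\iint e^{-i\xi D(x,y)}\rho_0(x)\rho_1(y)\,dx\,dy\Big|\le\Big(\frac{2\pi}{|\xi|}\Big)^{d/2}\|\rho_0\|_2\|\rho_1\|_2 .
$$

When the slack is nonnegative, this estimate can be converted into a volume bound without any loss in the constant.

**Theorem 3.2 (Tube inequality).** *Let $d\ge1$, and let $u,v:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be Borel functions such that*
$$
D(x,y):=u(x)+v(y)-\langle x,y\rangle\ge0\qquad\text{for all }x,y.
$$
*For every nonincreasing $k:[0,\infty)\to[0,\infty]$ and all nonnegative $\rho_0,\rho_1\in L^2(\mathbb R^d)$,*
$$
\iint_{\{D<\infty\}}k\big(D(x,y)\big)\rho_0(x)\rho_1(y)\,dx\,dy\le\|\rho_0\|_2\|\rho_1\|_2\int_{\mathbb R^d}k\big(\tfrac12\|z\|^2\big)\,dz .
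\tag{3.1}
$$
*If $u$ is a strictly convex quadratic polynomial and $v=u^*$, the constant is optimal for every $k$.*

For $u=v=\frac12\|\cdot\|^2$, this is Young's convolution inequality on $L^2$.

**Proof sketch.** It suffices to take $k=\mathbf 1_{[0,t]}$. By Lemma 3.1, the derivative of order $d/2$ of the law of $D$ has a bounded Fourier transform. The tube volume is a multiple of the pairing of this derivative with $[t-s]_+^{d/2}$. Since $D\ge0$, we may replace that function by $[t-|s|]_+^{d/2}$. For $d\ge2$ the latter is positive definite, so the pairing is controlled by its value at $s=0$. For $d=1$ we use a separate argument, based on the areas of rectangles with two opposite corners in the tube.

Taking $u=\varphi$ and $v=\varphi^*$ answers the question of Section 1.

**Corollary 3.3.** *Under Assumption 1, for every $t\ge0$,*
$$
P(D_\varphi\le t)\le\Lambda\,\omega_d(2t)^{d/2}.
$$

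This bound implies (1.2). Indeed, if $T$ is $L$-Lipschitz, then $\mu(E)\le\nu(T(E))\le\overline\lambda_\nu L^d|E|$ for compact $E$. Hence $\Lambda^2\le\|\rho_\mu\|_\infty\|\rho_\nu\|_\infty\le\overline\lambda_\nu^2L^d$.

### 3.2. A sharp lower bound on the value gap

Define the profile
$$
\overline h_\varepsilon:=\frac1\varepsilon\Big[\frac{\ell_\varepsilon^2}2-D_\varphi\Big]_+ .
$$
For an affine map between uniform marginals, (2.1) shows that $\overline h_\varepsilon$ satisfies the marginal constraints away from the boundary. Its fibers there have measure $V_\varepsilon$. This is the meaning of the quantities in (1.3).

**Theorem 3.4 (Value gap at every regularization level).** *Let Assumption 1 hold and let $\varepsilon>0$. Every $\gamma\in\Pi(\mu,\nu)$ with density $h\in L^2(P)$ satisfies*
$$
\int c\,d\gamma-\mathrm{OT}(\mu,\nu)+\frac\varepsilon2\|h\|_{L^2(P)}^2
\ \ge\ \frac{d+2}{2(d+4)}\ell_\varepsilon^2+\frac\varepsilon2\|h-\overline h_\varepsilon\|_{L^2(P)}^2+\int\Big[D_\varphi-\frac{\ell_\varepsilon^2}2\Big]_+d\gamma .
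\tag{3.2}
$$
*In particular,*
$$
\Delta_\varepsilon\ge C_d\Big(\frac\varepsilon\Lambda\Big)^{\frac2{d+2}},\qquad C_d:=\frac{d+2}{2(d+4)}\Big(\frac{d+2}{\omega_d}\Big)^{\frac2{d+2}}.
\tag{3.3}
$$
*The constant $C_d$ is optimal in every dimension.*

**Proof sketch.** We complete the square around $\overline h_\varepsilon$. The only negative term is a multiple of $\int[\ell_\varepsilon^2/2-D_\varphi]_+^2\,dP$, and Theorem 3.2 bounds it by its value in the affine model.

Because $k$ is an arbitrary nonincreasing function, the argument also covers other penalties.

**Corollary 3.5 (General penalties).** *Let Assumption 1 hold. Let $\Phi:[0,\infty)\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous with $\Phi(0)=0$, and put $\Phi^*(s)=\sup_{r\ge0}\{rs-\Phi(r)\}$. Every coupling $\gamma=hP$ satisfies*
$$
\int c\,d\gamma-\mathrm{OT}(\mu,\nu)+\int\Phi(h)\,dP\ge\sup_{t\in\mathbb R}\Big\{t-\Lambda\int_{\mathbb R^d}\Phi^*\big(t-\tfrac12\|z\|^2\big)dz\Big\}.
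$$
*For example, the capacity constraint $h\le K$ forces*
$$
\int c\,d\gamma-\mathrm{OT}(\mu,\nu)\ge\frac d{2(d+2)}(K\Lambda\omega_d)^{-2/d}.
$$

### 3.3. A universal bound on the size of the support

By (2.3), the support of $\pi_\varepsilon$ lies in $\{D_\varepsilon\le0\}$, where
$$
D_\varepsilon(x,y):=c(x,y)-f_\varepsilon(x)-g_\varepsilon(y).
$$
This slack takes negative values, so Theorem 3.2 does not apply to it. Lemma 3.1 still does, and the fact that $\pi_\varepsilon$ has mass one takes the place of nonnegativity.

**Theorem 3.6 (Sparsity at every regularization level).** *Under Assumptions 1 and 2, the following hold for every $\varepsilon>0$.*

*(i) In every dimension, $P(\operatorname{spt}\pi_\varepsilon)\le\frac{d+5}2V_\varepsilon$.*

*(ii) If $d\in\{6,7,8\}$, then*
$$
P(\operatorname{spt}\pi_\varepsilon)\le V_\varepsilon=(\Lambda\omega_d)^{\frac2{d+2}}\big((d+2)\varepsilon\big)^{\frac d{d+2}},
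\tag{3.4}
$$
*and the constant is optimal.*

Part (i) amounts to enlarging the radius $\ell_\varepsilon$ by the factor $((d+5)/2)^{1/d}$, which tends to one as $d\to\infty$.

**Proof sketch.** We bound $P(D_\varepsilon\le0)$ minus a multiple of $\int[-D_\varepsilon]_+dP=\varepsilon$. For (i), we test the law of $D_\varepsilon$ against a Laguerre function. For (ii), the multiplier that is optimal in the affine model leads to the function $[1-|s|]_+^\alpha(1+\alpha|s|)$. This function is positive definite when $\alpha\ge3$. The error made by replacing $s$ with $|s|$ has the favorable sign when $3\le\alpha\le4$. These conditions give $6\le d\le8$.

### 3.4. Affine Monge maps: attainment of the constants

The next result proves the optimality claims in Theorems 3.4 and 3.6.

**Proposition 3.7 (Affine case).** *Let $\mu$ be uniform on a bounded Lipschitz domain. Let $T(x)=Ax+a$ with $A$ symmetric positive definite, and let $\nu=T_\#\mu$. As $\varepsilon\downarrow0$,*
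$$
\Delta_\varepsilon=\frac{d+2}{2(d+4)}\ell_\varepsilon^2+O(\ell_\varepsilon^3),\qquad
P(\operatorname{spt}\pi_\varepsilon)\ge\big(1-O(\ell_\varepsilon^{1/3})\big)V_\varepsilon .
$$

**Proof sketch.** We reduce to self-transport and repair the marginals of $\overline h_\varepsilon$ in a boundary layer. The remainder in (3.2) then forces $h_\varepsilon$ to be positive on most of the support of $\overline h_\varepsilon$.

## 4. Related works

### 4.1. Tube estimates and the methods used

Minty's trick gives bounds of order $t^{d/2}$ on the tube volume (Carlier et al., 2023; Eckstein & Nutz, 2024). The constants there depend on the supports and on the supremum norms of the densities.

The exponential case $k(s)=e^{-s/\varepsilon}$ of Theorem 3.2 should be regarded as known. It can be derived from the integral maximum principle for the heat equation (Grigor'yan, 1994), or from the dynamic formula for entropic transport (see Conforti & Tamanini, 2021). By Markov's inequality, it gives Corollary 3.3 with the extra factor $\Gamma(\alpha+1)(e/\alpha)^\alpha\sim\sqrt{\pi d}$. Compactly supported kernels, which QOT requires, are not positive mixtures of exponentials. To our knowledge the sharp inequality for them is new.

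Deducing sublevel-set estimates from oscillatory integrals is a standard technique in harmonic analysis (Carbery et al., 1999). The additional step here is to use $D\ge0$ to make the test function positive definite. The test functions themselves are classical: one is covered by the criterion of Pólya (1949), and the other belongs to the family of Wendland (1995). The combination of a sign condition with Fourier positivity in Theorem 3.6(ii) is in the spirit of Cohn & Elkies (2003).

**Relation to other sharp inequalities.** For $d=1$, the tube of a convex function defines a Hardy–Steklov operator, whose norm is known up to a constant factor (Heinig & Sinnamon, 1998). Functional Santaló inequalities (Fradelizi & Meyer, 2007) also have quadratic extremizers, but they involve separate integrals in $x$ and $y$ and require a centering. Theorem 3.4 resembles the eigenvalue inequality of Li & Yau (1983), in which a leading asymptotic term is a bound at every scale.

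### 4.2. Known quantitative bounds for QOT

**Value gap.** Eckstein & Nutz (2024) established the order $\varepsilon^{2/(d+2)}$, and Garriz-Molina et al. (2024) found the leading constant for regular marginals. Cardoso-Perelló et al. (2026, Theorem 2.1) weakened the hypotheses. They assume absolutely continuous marginals with a finite moment of order greater than two, and $\varphi\in C^2(\mathbb R^d)$ with Hessian between two positive multiples of the identity. In our normalization, they prove
$$
\lim_{\varepsilon\downarrow0}\varepsilon^{-\frac2{d+2}}\Delta_\varepsilon=C_d\,\mathcal K,\qquad
\mathcal K:=\int\big(\rho_\mu(x)\rho_\nu(T(x))\big)^{-\frac1{d+2}}\mu(dx).
\tag{4.1}
$$
Jensen's inequality gives $\mathcal K\ge\Lambda^{-2/(d+2)}$, with equality exactly when both marginals are uniform. For uniform marginals, Theorem 3.4 thus turns (4.1) into a lower bound for every $\varepsilon$, with no hypothesis on $\varphi$. One cannot replace $\Lambda^{-2/(d+2)}$ by $\mathcal K$ for all marginals with finite second moments, because $\mathcal K$ may be infinite (their Remark 2.3) while $\Delta_\varepsilon$ is finite.

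**Support.** Wiesel & Xu (2025) obtained the width $\varepsilon^{1/(d+2)}$ for self-transport, and Nguyen-Chi et al. (2026) transferred it to affine maps. Under regularity assumptions, fibers of this size are now known for non-affine maps (González-Sanz et al., 2026; Cheng et al., 2026). González-Sanz & Nutz (2026a;b) prove sharp localization around the Monge graph and identify the limiting fibers for smooth marginals.

The closest result to Theorem 3.6 is that of Yang (2026, Proposition 2.1 and Lemma 2.2). It covers many penalties and gives $P(\operatorname{spt}\pi_\varepsilon)\asymp\varepsilon^{d/(d+2)}$ for small $\varepsilon$ without regularity of $T$. It requires bounded densities, and its constants depend on their supremum norms and on the size of the supports. Our upper bound depends on the marginals only through $\Lambda$, and it is optimal in three dimensions.

## 5. Examples

We illustrate the bounds by exact calculation, in place of simulation.

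**Gaussian marginals.** Let $\mu,\nu$ be untruncated Gaussians with nonsingular covariances $\Sigma_0,\Sigma_1$. Then
$$
\Lambda=(4\pi)^{-d/2}(\det\Sigma_0\det\Sigma_1)^{-1/4}.
$$
By (4.1), the ratio of $\Delta_\varepsilon$ to the lower bound (3.3) converges as $\varepsilon\downarrow0$ to
$$
(1+2/d)^{d/2}\,2^{-d/(d+2)}.
$$
With $q=d/(d+2)$, the logarithm of this ratio satisfies
$$
\frac{q\log(1/q)}{1-q}-q\log2\le\sqrt q-q\log2\le\frac1{4\log2}.
$$
The limiting ratio is therefore below $1.44$ for all dimensions and covariances.

**A curved map.** Let $d=1$ and $\varphi(x)=-\log x$ on $(0,\infty)$. For $y<0$ the slack is $w-1-\log w$, where $w=-xy$. Let $w_-<1<w_+$ be the two values at which it equals $t$. Logarithmic coordinates turn the tube operator into a convolution, whose norm is
$$
\int_{w_-}^{w_+}\frac{dw}{\sqrt w}=2\sqrt{2t}\,\Big(1-\frac t{36}+O(t^2)\Big).
$$
The affine value is $2\sqrt{2t}$. Curvature is invisible at leading order, and at the next order it lowers the norm.

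## 6. Conclusion

The affine model gives the largest tubes around a Monge graph, once the $L^2$ norms of the densities are fixed. It consequently gives the smallest QOT value gap at every regularization level. In dimensions 6, 7 and 8 it also gives the largest support.

**Limitations.** Outside those three dimensions we have not found the optimal sparsity constant. We know only that it lies between $1$ and $(d+5)/2$ times the affine one. Our bounds concern volumes and give no pointwise upper bound on $\|y-T(x)\|$. The constants are optimal over all marginals, but need not be optimal for a particular non-uniform pair.

**Open questions.** Does (3.4) hold in every dimension? The restriction on $d$ comes from our proof, and we know of no counterexample. It would also be useful to have a stability version of Theorem 3.2, showing that near-equality forces $T$ to be nearly affine on most fibers of the tube.

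## Impact Statement

The results are mathematical. They may help in choosing a regularization level, since they bound sparsity and accuracy through a single statistic of the marginals. We foresee no specific societal risk.

## References

- Blondel, M., Seguy, V., and Rolet, A. Smooth and sparse optimal transport. *AISTATS*, 2018.
- Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 1991.
- Carbery, A., Christ, M., and Wright, J. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.
- Cardoso-Perelló, C., González-Sanz, A., and Nutz, M. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.
- Carlier, G., Pegon, P., and Tamanini, L. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE* 62, 2023.
- Chabrillac, Y. and Crouzeix, J.-P. Continuity and differentiability properties of monotone real functions of several real variables. *Math. Programming Study* 30, 1987.
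- Cheng, X., Koch, L., and Xiao, H. Global regularity and sparsity for regularised optimal transport. arXiv:2610.01928, 2026.
- Cohn, H. and Elkies, N. New upper bounds on sphere packings I. *Ann. of Math.* 157, 2003.
- Conforti, G. and Tamanini, L. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.* 280, 2021.
- Cuturi, M. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.
- Eckstein, S. and Nutz, M. Convergence rates for regularized optimal transport via quantization. *Math. Oper. Res.* 49, 2024.
- Fradelizi, M. and Meyer, M. Some functional forms of Blaschke–Santaló inequality. *Math. Z.* 256, 2007.
- Garriz-Molina, A., González-Sanz, A., and Mordant, G. Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. arXiv:2407.21528, 2024.
- González-Sanz, A., Gvalani, R. S., and Koch, L. Sharp local sparsity of regularized optimal transport. arXiv:2604.00843, 2026.
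- González-Sanz, A. and Nutz, M. Geometry and convergence of quadratically regularized optimal transport I. arXiv:2609.20400, 2026a.
- González-Sanz, A. and Nutz, M. Geometry and convergence of quadratically regularized optimal transport II. arXiv:2610.02077, 2026b.
- Grigor'yan, A. Integral maximum principle and its applications. *Proc. Roy. Soc. Edinburgh A* 124, 1994.
- Heinig, H. P. and Sinnamon, G. Mapping properties of integral averaging operators. *Studia Math.* 129, 1998.
- Li, P. and Yau, S.-T. On the Schrödinger equation and the eigenvalue problem. *Comm. Math. Phys.* 88, 1983.
- Lorenz, D. A., Manns, P., and Meyer, C. Quadratically regularized optimal transport. *Appl. Math. Optim.* 83, 2021.
- Nguyen-Chi, L., Nguyen, N., and Nguyen, B. T. Quadratically regularized optimal transport: Localization bounds and affine case analysis. *ICML*, 2026. arXiv:2605.24644.
- Nutz, M. Quadratically regularized optimal transport: Existence and multiplicity of potentials. *SIAM J. Math. Anal.*, 2025. arXiv:2404.06847.
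- Peyré, G. and Cuturi, M. Computational optimal transport. *Found. Trends Mach. Learn.* 11, 2019.
- Pólya, G. Remarks on characteristic functions. *Proc. Berkeley Symp. Math. Statist. Probab.*, 1949.
- Szegő, G. *Orthogonal Polynomials*, 4th edition. AMS, 1975.
- Villani, C. *Topics in Optimal Transportation*. AMS, 2003.
- Wendland, H. Piecewise polynomial, positive definite and compactly supported radial functions of minimal degree. *Adv. Comput. Math.* 4, 1995.
- Wiesel, J. and Xu, X. Sparsity of quadratically regularized optimal transport: Bounds on concentration and bias. 2025. arXiv:2410.03425.
- Yang, J. Sparsity and microscopic uniqueness in divergence-regularized quadratic optimal transport. arXiv:2612.48914, 2026.

## A. Additional proofs

### A.1. Proofs for Section 3.1

**Proof of Lemma 3.1.** Put $F_0=e^{-i\xi u}\rho_0$ and $F_1=e^{-i\xi v}\rho_1$. The integral equals
$$
\int F_0(x)\Big(\int e^{i\xi\langle x,y\rangle}F_1(y)\,dy\Big)dx .
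$$
By Plancherel's theorem and a dilation, the inner integral has $L^2(dx)$ norm $(2\pi/|\xi|)^{d/2}\|\rho_1\|_2$. The Cauchy–Schwarz inequality gives the claim. ∎

For $M>0$, let $\mathcal C(M)$ be the set of nonnegative $p\in C_c^\infty(\mathbb R)$ such that
$$
|\widehat p(\xi)|\le M|\xi|^{-\alpha}\qquad\text{for all }\xi\ne0.
$$
For a continuous function $q$ vanishing near $-\infty$, define $I^0q=q$ and
$$
I^\beta q(s):=\frac1{\Gamma(\beta)}\int_{-\infty}^s(s-r)^{\beta-1}q(r)\,dr\qquad(\beta>0).
$$
Fubini's theorem and the beta integral give $I^\beta I^{\beta'}=I^{\beta+\beta'}$.

**Lemma A.1.** *For $p\in\mathcal C(M)$ there is a continuous integrable function $\theta:\mathbb R\to\mathbb R$ with the following properties.*

*(i) It vanishes to the left of the support of $p$, and $I^\beta\theta=I^{\beta-\alpha}p$ for all $\beta\ge\alpha$.*

*(ii) If $W:\mathbb R\to\mathbb R$ is even, continuous and compactly supported, with $\widehat W\ge0$, then $\int W\theta\le M\,W(0)$.*

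*Proof.* Let $m=\lceil\alpha\rceil$ and $\theta:=I^{m-\alpha}p^{(m)}$. This function is continuous and vanishes to the left of the support of $p$. Also $I^\alpha\theta=I^mp^{(m)}=p$, which gives (i).

If $\alpha$ is an integer, $\theta$ has compact support. Otherwise $m-\alpha=\frac12$, and $m$ integrations by parts show that $\theta(s)=O(s^{-\alpha-1})$ as $s\to+\infty$. In both cases $\theta\in L^1$.

For $\operatorname{Re}z>0$ we have
$$
\int e^{-zs}\theta(s)\,ds=z^\alpha\int e^{-zs}p(s)\,ds .
$$
Letting $z\to i\xi$ by dominated convergence gives $|\widehat\theta(\xi)|=|\xi|^\alpha|\widehat p(\xi)|\le M$.

A continuous integrable function with nonnegative Fourier transform has an integrable transform, and Fourier inversion holds for it. Therefore
$$
\int W\theta=\frac1{2\pi}\int\widehat W(\xi)\,\widehat\theta(-\xi)\,d\xi\le\frac M{2\pi}\int\widehat W=M\,W(0).\qquad∎
$$

**Proof of Theorem 3.2.**

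**Step 1: reduction to one tube.** Each nonempty superlevel set of $k$ is an interval starting at $0$. By the layer-cake formula and monotone limits, it suffices to prove for $t>0$ that
$$
\iint_{\{D\le t\}}\rho_0(x)\rho_1(y)\,dx\,dy\le\omega_d(2t)^\alpha\|\rho_0\|_2\|\rho_1\|_2 .
\tag{A.1}
$$
By monotone convergence, we may assume that $\rho_0$ vanishes outside $\{\|x\|\le n,\ |u(x)|\le n\}$ and that $\rho_1$ vanishes outside $\{\|y\|\le n,\ |v(y)|\le n\}$, for some $n$. We may also assume that neither function is zero almost everywhere.

**Step 2: the case $d\ge2$.** Let $\eta$ be the image of $\rho_0(x)\rho_1(y)\,dx\,dy$ under $D$. It is a finite measure with compact support in $[0,\infty)$. By Lemma 3.1,
$$
|\widehat\eta(\xi)|\le M|\xi|^{-\alpha},\qquad M:=(2\pi)^\alpha\|\rho_0\|_2\|\rho_1\|_2 .
$$
Let $p$ be the convolution of $\eta$ with a smooth probability density supported in $[0,\delta]$. Then $p\in\mathcal C(M)$. Both $p$ and the function $\theta$ of Lemma A.1 vanish on $(-\infty,0)$.

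Put $\tau=t+\delta$ and $W(s)=[\tau-|s|]_+^\alpha$. The Fourier transform of $[r-|s|]_+$ is $4\xi^{-2}\sin^2(r\xi/2)\ge0$. For $\alpha>1$ we have
$$
W(s)=\alpha(\alpha-1)\int_0^\tau[r-|s|]_+\,(\tau-r)^{\alpha-2}\,dr .
$$
Hence $\widehat W\ge0$ for every $\alpha\ge1$. Since $\theta$ vanishes on the negative axis, Lemma A.1 gives
$$
\eta([0,t])\le I^1p(\tau)=I^{\alpha+1}\theta(\tau)=\frac1{\Gamma(\alpha+1)}\int W\theta\le\frac{M\tau^\alpha}{\Gamma(\alpha+1)} .
$$
Letting $\delta\downarrow0$ proves (A.1).

**Step 3: the case $d=1$.** Let $B=\{D\le t\}$. For $(x,y),(x',y')\in B$,
$$
(x-x')(y'-y)=D(x,y)+D(x',y')-D(x,y')-D(x',y)\le2t .
\tag{A.2}
$$
Fix $R>\sqrt{2t}$. With the convention $\sup\emptyset=0$, define on $\mathbb R^2$
$$
w(x,y):=\min\Big\{R,\ \sup\big\{\sqrt{(x-x')(y'-y)}:\ (x',y')\in B,\ x'\le x,\ y'\ge y\big\}\Big\}.
$$
This function takes values in $[0,R]$, is nondecreasing in $x$, and is nonincreasing in $y$. A real function that is monotone in each coordinate in this way is Lebesgue measurable and differentiable almost everywhere (Chabrillac & Crouzeix, 1987). Monotonicity also gives
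$$
\int\partial_xw\,dx\le R,\qquad\int|\partial_yw|\,dy\le R
$$
along each horizontal and vertical line, respectively.

Let $(x,y)\in B$. The supremum is then taken over a nonempty set, and $w(x,y)<R$ by (A.2). For $X,Y\ge0$ and $s,\lambda>0$, the Cauchy–Schwarz inequality gives
$$
\sqrt{(X+s\lambda)(Y+s/\lambda)}\ge\sqrt{XY}+s .
$$
It follows that $w(x+s\lambda,y-s/\lambda)\ge w(x,y)+s$ for small $s>0$. If $w$ is differentiable at $(x,y)$, we obtain $\lambda\,\partial_xw+\lambda^{-1}|\partial_yw|\ge1$ for every $\lambda>0$. Taking the infimum over $\lambda$ shows that
$$
2\sqrt{\partial_xw\,|\partial_yw|}\ge1\qquad\text{almost everywhere on }B.
$$
Consequently,
$$
\iint_B\rho_0(x)\rho_1(y)\le2\Big(\iint|\partial_yw|\,\rho_0(x)^2\Big)^{1/2}\Big(\iint\partial_xw\,\rho_1(y)^2\Big)^{1/2}\le2R\|\rho_0\|_2\|\rho_1\|_2 .
$$
Since $\omega_1=2$, letting $R\downarrow\sqrt{2t}$ proves (A.1).

**Step 4: optimality.** Let $u(x)=\frac12\langle x,Ax\rangle+\langle a,x\rangle+\text{const}$ and $v=u^*$. As in Nguyen-Chi et al. (2026), set
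$$
x'=A^{1/2}x,\qquad y'=A^{-1/2}(y-a).
\tag{A.3}
$$
Then $D=\frac12\|x'-y'\|^2$. The two Jacobians are reciprocal, so this substitution preserves both $dx\,dy$ and the product $\|\rho_0\|_2\|\rho_1\|_2$.

In the new variables, take $\rho_0=\rho_1=\mathbf 1_{B_n}$, where $B_n$ is the centered ball of radius $n$. The left side of (3.1), divided by $\|\rho_0\|_2\|\rho_1\|_2$, equals
$$
\int k\big(\tfrac12\|z\|^2\big)\frac{|B_n\cap(B_n+z)|}{|B_n|}\,dz .
$$
By monotone convergence, this tends to $\int k(\frac12\|z\|^2)\,dz$ as $n\to\infty$. ∎

### A.2. Proofs for Section 3.2

**Proof of Theorem 3.4.** Write $D=D_\varphi$, $\ell=\ell_\varepsilon$, $t=\ell^2/2$ and $\overline h=[t-D]_+/\varepsilon$. The slack is finite $P$-almost everywhere. Expanding the square gives
$$
Dh+\frac\varepsilon2h^2=th-\frac{[t-D]_+^2}{2\varepsilon}+\frac\varepsilon2(h-\overline h)^2+[D-t]_+h .
$$
Integrate against $P$, and use (2.2) and $\int h\,dP=1$. The left side of (3.2) is then equal to
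$$
t-\frac1{2\varepsilon}\int[t-D]_+^2\,dP+\frac\varepsilon2\|h-\overline h\|_{L^2(P)}^2+\int[D-t]_+\,d\gamma .
\tag{A.4}
$$
Theorem 3.2, together with (2.1) and (1.3), gives
$$
\frac1{2\varepsilon}\int[t-D]_+^2\,dP\le\frac{\Lambda\omega_d\ell^{d+4}}{\varepsilon(d+2)(d+4)}=\frac{\ell^2}{d+4}.
$$
Since $\frac12-\frac1{d+4}=\frac{d+2}{2(d+4)}$, this proves (3.2). Dropping the two nonnegative terms and taking the infimum over $\gamma$ gives (3.3). Optimality follows from Proposition 3.7. ∎

**Proof of Corollary 3.5.** By the definition of $\Phi^*$,
$$
D_\varphi h+\Phi(h)\ge th-\Phi^*(t-D_\varphi).
$$
The function $k(s)=\Phi^*(t-s)$ is nonincreasing, and it is nonnegative because $\Phi(0)=0$. Integrating against $P$ and applying Theorem 3.2 gives the first claim.

For the capacity constraint, take $\Phi=0$ on $[0,K]$ and $\Phi=+\infty$ elsewhere, so that $\Phi^*(s)=K[s]_+$. Choose $t=\ell^2/2$ with $K\Lambda\omega_d\ell^d=1$. By (2.1), the lower bound equals $\frac{\ell^2}2-\frac{\ell^2}{d+2}=\frac{d\,\ell^2}{2(d+2)}$. ∎

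### A.3. Proofs for Section 3.3

The following inequalities make no assumption on the location of the support of $p$.

**Lemma A.2.** *Let $p\in\mathcal C(M)$, let $t>0$, and put $V=Mt^\alpha/\Gamma(\alpha+1)$.*

*(i) For every $d\ge1$,*
$$
I^1p(0)\le\frac4\pi V+\frac{(\alpha+1)^2}t\,I^2p(0).
$$

*(ii) If $3\le\alpha\le4$, then*
$$
I^1p(0)\le\frac V{\alpha+1}+\frac\alpha t\,I^2p(0).
$$

*Proof of (i).* We use three classical properties of the Laguerre polynomials $L_m$ (Szegő, 1975, Chapter V and (7.21.3)). For $\operatorname{Re}z>0$ and $s\ge0$,
$$
\int_0^\infty e^{-zr}L_m(r)\,dr=\frac{(z-1)^m}{z^{m+1}},\qquad L_m'=-\sum_{j<m}L_j,\qquad|L_m(s)|\le e^{s/2}.
$$

Let $n=\lfloor\alpha\rfloor+1$, $\beta=(\alpha+1)/t$, and $E(s)=e^{-\beta s}L_{n-1}(\beta s)\mathbf 1_{s\ge0}$. Then $E(0)=1$, and the last two properties give $|E'|\le n\beta$ on $(0,\infty)$. Thus $E(s)\ge1-n\beta s$ for $s\ge0$. Since $p\ge0$,
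$$
I^1p(0)-n\beta\,I^2p(0)\le\int_0^\infty E(s)p(-s)\,ds=\frac1{2\pi}\int\widehat E(\xi)\,\widehat p(\xi)\,d\xi .
$$

The first property gives $|\widehat E(\xi)|=|\xi|^{n-1}(\xi^2+\beta^2)^{-n/2}$. The right side is therefore at most
$$
\frac{M\beta^{-\alpha}}\pi\int_0^\infty\frac{\xi^{n-1-\alpha}}{(1+\xi^2)^{n/2}}\,d\xi
\le\frac{M\beta^{-\alpha}}\pi\Big(\frac1{n-\alpha}+\frac1\alpha\Big)\le\frac4\pi M\beta^{-\alpha}.
$$
Here we split the integral at $1$ and used $\alpha\ge\frac12$ and $n-\alpha\ge\frac12$.

The bound $\Gamma'(x)/\Gamma(x)\le\log x$ implies $\Gamma(\alpha+1)\le(\alpha+1)^\alpha$, so $M\beta^{-\alpha}\le V$. Finally, $n\beta\le(\alpha+1)^2/t$. This proves (i).

*Proof of (ii).* Replace $p$ by $s\mapsto t\,p(t(s-1))$ and $M$ by $Mt^\alpha$. The claim becomes
$$
I^1p(1)-\alpha I^2p(1)\le\frac M{\Gamma(\alpha+2)} .
\tag{A.5}
$$
Let $\theta$ be as in Lemma A.1. For $s\in\mathbb R$, define
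$$
G(s):=[1-s]_+^\alpha(1+\alpha s)=(\alpha+1)[1-s]_+^\alpha-\alpha[1-s]_+^{\alpha+1},\qquad W(s):=G(|s|).
$$
By Lemma A.1(i),
$$
\int G\theta=\Gamma(\alpha+2)\big(I^1p(1)-\alpha I^2p(1)\big).
$$
It therefore suffices to show that $\int G\theta\le\int W\theta\le M$.

**Step 1: $\int W\theta\le M$.** We have $G'(s)=-\alpha(\alpha+1)s[1-s]_+^{\alpha-1}$. For $\xi>0$, integration by parts gives
$$
\widehat W(\xi)=\frac{2\alpha(\alpha+1)}\xi\int_0^1s(1-s)^{\alpha-1}\sin(\xi s)\,ds .
$$
For $\alpha=3$, the integral equals
$$
J(\xi):=2\xi^{-4}\big(\xi(2+\cos\xi)-3\sin\xi\big).
$$
The function $\xi-3\sin\xi/(2+\cos\xi)$ vanishes at $0$ and has derivative $(1-\cos\xi)^2/(2+\cos\xi)^2$. Hence $J\ge0$.

For $\alpha>3$ and $0\le s\le1$, the beta integral gives
$$
(1-s)^{\alpha-1}=c_\alpha\int_0^1[r-s]_+^2(1-r)^{\alpha-4}\,dr
$$
with $c_\alpha>0$. The integral in $\widehat W(\xi)$ then equals $c_\alpha\int_0^1r^4J(r\xi)(1-r)^{\alpha-4}\,dr\ge0$.

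Thus $\widehat W\ge0$ in both cases. Since $W(0)=1$, Lemma A.1(ii) gives $\int W\theta\le M$.

**Step 2: $\int(W-G)\theta\ge0$.** The difference $W-G$ vanishes on $[0,\infty)$. At $s=-r\le0$ it equals
$$
H(r):=G(r)-G(-r).
$$
Since $G'(0)=0$, we have $H(0)=H'(0)=H''(0)=0$. The function $H''$ is locally absolutely continuous because $\alpha\ge3$. With $C=\alpha(\alpha^2-1)$, differentiation gives, for $r\ne1$,
$$
H'''(r)=C\big[(1+r)^{\alpha-3}(2+\alpha r)+(1-r)^{\alpha-3}(2-\alpha r)\mathbf 1_{r<1}\big],
$$
$$
H''''(r)=C(\alpha-2)\big[(1+r)^{\alpha-4}(3+\alpha r)-(1-r)^{\alpha-4}(3-\alpha r)\mathbf 1_{r<1}\big].
$$
The last expression is clearly nonnegative for $r\ge3/\alpha$. For $0\le r<3/\alpha$ it is nonnegative because $3\le\alpha\le4$ implies
$$
\frac{3+\alpha r}{3-\alpha r}\ge\frac{1+r}{1-r}\ge\Big(\frac{1+r}{1-r}\Big)^{4-\alpha}.
$$

At $r=1$, the function $H'''$ is continuous if $\alpha>3$, and it jumps upward by $C$ if $\alpha=3$. So $H'''$ is nondecreasing on $[0,\infty)$, with $H'''(0)=4C>0$. Its right-continuous version is the distribution function of a locally finite positive measure $\sigma$ on $[0,\infty)$. Integrating three times gives
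$$
H(r)=\frac16\int[r-q]_+^3\,\sigma(dq).
$$
Since $\theta$ vanishes near $-\infty$, only bounded ranges of $s$ and $q$ contribute to the next integral. Fubini's theorem and Lemma A.1(i) give
$$
\int_{-\infty}^0H(-s)\theta(s)\,ds=\int I^4\theta(-q)\,\sigma(dq)=\int I^{4-\alpha}p(-q)\,\sigma(dq)\ge0,
$$
because $\alpha\le4$ and $p\ge0$. This proves (A.5). ∎

**Proof of Theorem 3.6.** On $\operatorname{spt}P$ we have $D_\varepsilon(x,y)=u(x)+v(y)-\langle x,y\rangle$, with $u=\frac12\|\cdot\|^2-f_\varepsilon$ and $v=\frac12\|\cdot\|^2-g_\varepsilon$. Extend $u$ and $v$ by zero outside the supports of the marginals.

The law $\eta$ of $D_\varepsilon$ under $P$ has compact support. By Lemma 3.1, it satisfies $|\widehat\eta(\xi)|\le M|\xi|^{-\alpha}$ with $M=(2\pi)^\alpha\Lambda$. By (2.3) and the continuity of the potentials,
$$
\operatorname{spt}\pi_\varepsilon\subseteq\{D_\varepsilon\le0\},\qquad\int[-D_\varepsilon]_+\,dP=\varepsilon .
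$$
Let $p$ be the convolution of $\eta$ with a smooth probability density supported in $[-\delta,0]$. Then $p\in\mathcal C(M)$, and
$$
P(\operatorname{spt}\pi_\varepsilon)\le I^1p(0),\qquad I^2p(0)\le\varepsilon+\delta .
$$

Apply Lemma A.2 with $t=\ell_\varepsilon^2/2$. By (1.3), this choice gives $V=V_\varepsilon$ and $\varepsilon=V_\varepsilon t/(\alpha+1)$. Letting $\delta\downarrow0$ in part (i) of the lemma yields
$$
P(\operatorname{spt}\pi_\varepsilon)\le\Big(\frac4\pi+\alpha+1\Big)V_\varepsilon\le\frac{d+5}2V_\varepsilon .
$$
For $d\in\{6,7,8\}$, part (ii) yields
$$
P(\operatorname{spt}\pi_\varepsilon)\le\frac{V_\varepsilon}{\alpha+1}+\frac{\alpha V_\varepsilon}{\alpha+1}=V_\varepsilon .
$$
Optimality follows from Proposition 3.7. ∎

### A.4. Proofs for Section 3.4

**Proof of Proposition 3.7.** We use the reduction of Nguyen-Chi et al. (2026). We then complete a subcoupling by blocks, as in Cardoso-Perelló et al. (2026).

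**Step 1: reduction to self-transport.** The substitution (A.3) sends both marginals to the uniform measure on one bounded Lipschitz domain $\Omega$. It turns the slack into $D=\frac12\|x-y\|^2$. It preserves $\Lambda$, densities relative to $P$, and $P$-measures of supports. By (2.2) it also preserves $\Delta_\varepsilon$ and maps optimizer to optimizer. We may therefore assume that $\mu=\nu$ is uniform on $\Omega$, with $\Lambda=1/|\Omega|$.

**Step 2: the value gap.** Write $\ell=\ell_\varepsilon$, $t=\ell^2/2$ and $\overline h=\overline h_\varepsilon$. Let
$$
N:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<\ell\}.
$$
Because $\partial\Omega$ is Lipschitz, $N$ meets $O(\ell^{1-d})$ cubes $Q$ of a grid of side $\ell$. In particular $\mu(N)=O(\ell)$.

By (2.1) and (1.3), the missing mass
$$
e(x):=1-\int\overline h(x,y)\,\mu(dy)
$$
lies in $[0,1]$ and vanishes on $\Omega\setminus N$. Put $m_Q=\int_Qe\,d\mu$ and
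$$
j(x,y):=\sum_{Q:\,m_Q>0}\frac{e(x)e(y)}{m_Q}\mathbf 1_Q(x)\mathbf 1_Q(y).
$$
Both $\overline h$ and $j$ are symmetric, and $\int j(x,y)\,\mu(dy)=e(x)$ for $\mu$-almost every $x$. So $\overline h+j$ is the density of a coupling.

We evaluate (A.4) at this coupling. Integrating only over $x\notin N$ gives
$$
\frac1{2\varepsilon}\int[t-D]_+^2\,dP\ge(1-\mu(N))\frac{\ell^2}{d+4}.
$$
Since $e^2\le e$ and $\varepsilon=O(\ell^{d+2})$,
$$
\varepsilon\|j\|_{L^2(P)}^2=\varepsilon\sum_{Q:\,m_Q>0}\Big(\frac1{m_Q}\int_Qe^2\,d\mu\Big)^2=O(\varepsilon\ell^{1-d})=O(\ell^3).
$$
Finally, $[D-t]_+\overline h=0$, and $D\le d\ell^2/2$ wherever $j>0$. Hence
$$
\int[D-t]_+(\overline h+j)\,dP\le\frac{d\ell^2}2\mu(N)=O(\ell^3).
$$
These three estimates give $\Delta_\varepsilon\le\frac{d+2}{2(d+4)}\ell^2+O(\ell^3)$. The matching lower bound is (3.3).

**Step 3: the support.** Apply (3.2) to $\pi_\varepsilon$. By Step 2,
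$$
\varepsilon\|h_\varepsilon-\overline h\|_{L^2(P)}^2=O(\ell^3).
$$
For $0<\delta<1$, let $B_\delta=\{D\le(1-\delta)t\}$. On this set $\overline h\ge\delta t/\varepsilon$, so
$$
P\big(B_\delta\cap\{h_\varepsilon=0\}\big)\le\frac{\varepsilon^2}{\delta^2t^2}\|h_\varepsilon-\overline h\|_{L^2(P)}^2=O(\delta^{-2}\ell^{d+1}).
$$
Integrating over $x\notin N$ also gives
$$
P(B_\delta)\ge(1-\mu(N))(1-\delta)^{d/2}V_\varepsilon .
$$
Up to a $P$-null set, $\{h_\varepsilon>0\}$ is contained in $\operatorname{spt}\pi_\varepsilon$. Subtracting the two estimates with $\delta=\ell^{1/3}$ gives $P(\operatorname{spt}\pi_\varepsilon)\ge(1-O(\ell^{1/3}))V_\varepsilon$. ∎
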